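# Skewness and Kurtosis Orderings of Skew-t Projections with Application to Model-Based Projection Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a skew-t vector with more than four degrees of freedom, the shape vector is known to maximize the classical skewness and kurtosis coefficients of linear projections. This paper replaces both coefficients by stochastic orders. For every $\nu>0$, the projections of a skew-t or extended skew-t vector are totally ordered in van Zwet's convex transform order, with the shape direction at the top. For the skew-t with $\nu>3$, they are also totally ordered in a 4-convex kurtosis order, with the same top direction. Hence the shape vector of a skew-t maximizes every three-quantile skewness index, every odd standardized moment of order $3\le n<\nu$, and every absolute standardized moment of real order $3\le r<\nu$. Maximizing the sample Bowley coefficient estimates its direction consistently, even when the mean does not exist. Neither ordering extends to all scale mixtures of skew-normal distributions.

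**Keywords:** skewness; kurtosis; skew-t distribution; projection pursuit; convex transform order; 4-convex order

## 1. Introduction

Data that are asymmetric and heavy tailed, such as gene expression measures, are poorly summarized by means and principal components. Projection pursuit (PP) looks instead for the linear combination that maximizes an index of non-normality [1]. The third and fourth standardized moments are the traditional indices [2]. Their use raises two questions: does the selected direction depend on this choice of index, and what remains of it when those moments are infinite?

Loperfido [3] proved that both moments are maximized along the shape vector of a skew-normal (SN) distribution. Arevalillo and Navarro extended the skewness statement to the skew-t (ST) distribution [4], and to scale mixtures of SN distributions under a moment condition [5]. In Theorem 1 of [6] they obtained both statements for the ST with $\nu>4$ degrees of freedom. Javed [7] has studied the corresponding problem for normal variance-mean mixtures. All these results concern moments of order three or four.

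Stochastic orders have been studied in parallel. The closest work is [8], which compares SN vectors by applying the convex transform order to the skewed component of their canonical form. Tail weight comparisons for scale mixtures appear in [9], and the usual stochastic order for skew-symmetric laws in [10]. A connection between transform orders and PP is proposed as a problem in Section 6 of [6].

This paper provides such a connection and strengthens both halves of the theorem in [6]. The skewness half is proved in the convex transform order, for all $\nu>0$ and also for the extended ST. The kurtosis half is proved in a 4-convex order, for the ST with $\nu>3$. To our knowledge both orderings are new, even for the univariate ST family.

Section 2 introduces the model and an example without moments. Section 3 states the main theorem and its consequences for PP. Section 4 shows that the theorem can fail for other scale mixtures, and Section 5 concludes. The proofs of the main results are in Appendix A.

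## 2. Background and Motivation

### 2.1. The Skew-T and Extended Skew-T Distributions

Let $\boldsymbol\Omega$ be a positive definite $p\times p$ matrix, let $\boldsymbol\eta\ne\mathbf 0$, and put $\boldsymbol\gamma=\boldsymbol{\Omega\eta}/\sqrt{1+\boldsymbol\eta^\top\boldsymbol{\Omega\eta}}$. Let $(W_0,\boldsymbol W)$ have the $(p+1)$-variate t distribution with $\nu>0$ degrees of freedom, null location and scale matrix
$$\begin{pmatrix}1&\boldsymbol\gamma^\top\\ \boldsymbol\gamma&\boldsymbol\Omega\end{pmatrix}.$$
For $\tau\in\mathbb R$, the law of $\boldsymbol\xi+\boldsymbol W$ given $W_0>-\tau$ is the extended skew-t distribution $EST_p(\boldsymbol\xi,\boldsymbol\Omega,\boldsymbol\eta,\nu,\tau)$ [11]. The case $\tau=0$ is the distribution $ST_p(\boldsymbol\xi,\boldsymbol\Omega,\boldsymbol\eta,\nu)$ of [12,13] used in [6]. We call $\boldsymbol\eta$ the shape vector.

For $\boldsymbol d\neq\mathbf 0$ define
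$$\delta(\boldsymbol d)=\frac{\boldsymbol d^\top\boldsymbol\gamma}{\sqrt{\boldsymbol d^\top\boldsymbol\Omega\boldsymbol d}}
=\delta_*\,\frac{\boldsymbol d^\top\boldsymbol{\Omega\eta}}{\sqrt{\boldsymbol d^\top\boldsymbol\Omega\boldsymbol d}\,\sqrt{\boldsymbol\eta^\top\boldsymbol{\Omega\eta}}},
\qquad \delta_*^2=\frac{\boldsymbol\eta^\top\boldsymbol{\Omega\eta}}{1+\boldsymbol\eta^\top\boldsymbol{\Omega\eta}},\tag{1}$$
with $0<\delta_*<1$. By the Cauchy–Schwarz inequality $|\delta(\boldsymbol d)|\le\delta_*$. The value $\delta_*$ is attained only at positive multiples of $\boldsymbol\eta$, and $-\delta_*$ only at negative multiples.

Let $(U,V)$ have the spherical density
$$g(u,v)=\frac{\nu}{2\pi}(1+u^2+v^2)^{-(\nu+2)/2},$$
and put $k=-\tau/\sqrt\nu$. For $|\theta|<\pi/2$, let $Y_\theta$ have the law of
$$U\sin\theta+V\cos\theta\quad\text{given } U>k.\tag{2}$$
The t family is closed under linear maps. Hence, if $\boldsymbol X\sim EST_p(\boldsymbol\xi,\boldsymbol\Omega,\boldsymbol\eta,\nu,\tau)$, then
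$$\boldsymbol d^\top\boldsymbol X\overset{d}{=}\boldsymbol d^\top\boldsymbol\xi+\sqrt{\nu\,\boldsymbol d^\top\boldsymbol\Omega\boldsymbol d}\;Y_\theta,\qquad \sin\theta=\delta(\boldsymbol d).\tag{3}$$
Note that $Y_{-\theta}\overset d=-Y_\theta$. We write $F_\theta$, $f_\theta$ and $Q_\theta$ for the distribution, density and quantile functions of $Y_\theta$.

### 2.2. Motivating Example

For $\nu=1$ and $\tau=0$ we obtain the skew-Cauchy distribution, whose quantile function is explicit (see [13], Chapter 4):
$$Q_\theta(u)=\frac{\sin\theta-\cos\pi u}{\sin\pi u}.$$
No projection has a mean, so moment-based PP is undefined. Nevertheless, Bowley's quartile skewness of $\boldsymbol d^\top\boldsymbol X$ equals $(\sqrt2-1)\delta(\boldsymbol d)$, and so it singles out $\boldsymbol\eta$.

In contrast, $Q_\theta(1-u)-Q_\theta(u)=2\cot\pi u$ does not depend on $\theta$. Kurtosis indices built from ratios of such ranges therefore cannot detect $\boldsymbol\eta$. This suggests a moment-free comparison for skewness and a moment-type comparison for kurtosis.

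## 3. Skewness-Kurtosis Based Projection Pursuit

### 3.1. Skewness Maximization

Let $Y_1,Y_2$ have continuous, strictly increasing distribution functions $F_1,F_2$ on $\mathbb R$. Following van Zwet [14], we write $Y_1\le_cY_2$ if $F_2^{-1}\circ F_1$ is convex, and $Y_1<_cY_2$ if it is strictly convex. This convex transform order ignores location and scale and needs no moments. Preserving it is the standard requirement on a measure of skewness [14,15].

Two families of such measures will be used. The first consists of the indices
$$B(Y)=\frac{Q(u_3)-2Q(u_2)+Q(u_1)}{Q(u_3)-Q(u_1)},\qquad 0<u_1<u_2<u_3<1,\tag{4}$$
where $Q$ is the quantile function of $Y$. The quartiles give Bowley's coefficient. The second consists of the odd moments of the standardized variable $Y^*=(Y-EY)/\sqrt{\operatorname{var}Y}$.

### 3.2. Kurtosis Maximization

If $E|Y|^3<\infty$, define
$$K_z(Y)=E(|Y^*|-z)_+^3,\qquad z\ge0.$$
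We write $Y_1<_KY_2$ if $K_z(Y_1)<K_z(Y_2)$ for all $z\ge0$. This is a strict form of the 4-convex order of Denuit, Lefèvre and Shaked [16], applied to $Y_1^*$ and $Y_2^*$ multiplied by independent random signs.

Let $\mathcal K$ be the class of even $C^2$ functions $\varphi$ such that $\varphi''$ is convex and not constant. Each of them can be written as
$$\varphi(x)=\varphi(0)+\tfrac12\varphi''(0)x^2+\int_{[0,\infty)}(|x|-z)_+^3\,\Lambda(dz)\tag{5}$$
for a non-null positive measure $\Lambda$. Thus $Y_1<_KY_2$ implies $E\varphi(Y_1^*)<E\varphi(Y_2^*)$ whenever $\varphi\in\mathcal K$ and the right side is finite. The class contains $|x|^r$ for all real $r\ge3$; the classical kurtosis is the case $r=4$.

We can now state the main result.

**Theorem 1.** *Let $\boldsymbol X\sim EST_p(\boldsymbol\xi,\boldsymbol\Omega,\boldsymbol\eta,\nu,\tau)$ with $\boldsymbol\eta\ne\mathbf0$, and let $\boldsymbol d_1,\boldsymbol d_2$ be non-null vectors.*

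*(i) For every $\nu>0$ and $\tau\in\mathbb R$,*
$$\delta(\boldsymbol d_1)<\delta(\boldsymbol d_2)\ \Longrightarrow\ \boldsymbol d_1^\top\boldsymbol X<_c\boldsymbol d_2^\top\boldsymbol X.$$

*(ii) For every $\nu>3$ and $\tau=0$,*
$$|\delta(\boldsymbol d_1)|<|\delta(\boldsymbol d_2)|\ \Longrightarrow\ \boldsymbol d_1^\top\boldsymbol X<_K\boldsymbol d_2^\top\boldsymbol X.$$

*In particular, under (i), $\boldsymbol d^\top\boldsymbol X<_c\boldsymbol\eta^\top\boldsymbol X$ unless $\boldsymbol d$ is a positive multiple of $\boldsymbol\eta$. Under (ii), $\boldsymbol d^\top\boldsymbol X<_K\boldsymbol\eta^\top\boldsymbol X$ unless $\boldsymbol d$ is a multiple of $\boldsymbol\eta$.*

**Proof of Theorem 1.** See Appendices A.1 and A.2. □

By (3), projections with the same $\delta$ have the same law up to location and scale, so both orderings are total. The range $\nu>3$ in (ii) is exactly the range in which $K_z$ is finite.

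**Corollary 1.** *For $\boldsymbol X$ as in Theorem 1, the following indices of $Y=\boldsymbol d^\top\boldsymbol X$ are strictly increasing functions of $\delta(\boldsymbol d)$:*

*(a) every index (4), for all $\nu>0$ and all $\tau$;*

*(b) $E(Y^*)^n$, for every odd $n$ with $3\le n<\nu$ and all $\tau$.*

*If $\tau=0$ and $\nu>3$, the following are strictly increasing functions of $|\delta(\boldsymbol d)|$:*

*(c) $E\varphi(Y^*)$, for every $\varphi\in\mathcal K$ for which it is finite at $\boldsymbol d=\boldsymbol\eta$; in particular $E|Y^*|^r$ for every real $r$ with $3\le r<\nu$.*

*Up to positive scaling, the only maximizer is $\boldsymbol\eta$ in (a) and (b), and the only maximizers are $\pm\boldsymbol\eta$ in (c).*

**Proof of Corollary 1.** An index (4) is a strictly increasing function of the ratio $\{Q(u_3)-Q(u_2)\}/\{Q(u_2)-Q(u_1)\}$. An increasing strictly convex map strictly increases this ratio, which gives (a). Part (c) follows from (5) and Tonelli's theorem.

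Part (b) is a strict version of van Zwet's moment inequality [14]. If $Y_1<_cY_2$, then $Y_2^*\overset d=\kappa(Y_1^*)$ with $\kappa$ increasing and strictly convex. Under the law of $Y_1^*$, the function $\kappa(x)-x$ is orthogonal to $1$ and to the strictly increasing function $\kappa(x)+x$. It therefore changes sign at least twice. By strict convexity its signs are $+,-,+$, with zeros $x_1<x_2$.

Choose a quadratic $q$ with $q'(x_i)=nx_i^{n-1}$ for $i=1,2$. The function $D(x)=x^n-q(x)$ strictly increases, decreases and increases on the three intervals cut out by $x_1,x_2$. Since $\kappa$ maps each interval into itself, $D(\kappa(x))>D(x)$ for $x\ne x_1,x_2$. Taking expectations and using $Eq(Y_1^*)=Eq(Y_2^*)$ gives (b). □

Theorem 1 of [6] is recovered by taking $\tau=0$, $\nu>4$, $n=3$ and $r=4$, since the third moment is an odd function of $\delta$.

### 3.3. Computational Issues

By (1), $\delta(\boldsymbol d)/\delta_*$ is the cosine of the angle between $\boldsymbol d$ and $\boldsymbol\eta$ in the inner product given by $\boldsymbol\Omega$. For $p\ge2$, every local maximum on the unit sphere of a population index in Corollary 1 is therefore global.

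Part (a) also gives an estimation method that needs neither moments nor the values of $\nu$ and $\tau$. Given an i.i.d. sample of size $n$, let $\hat B_n(\boldsymbol d)$ be the index (4) computed from the empirical quantiles of the projected data.

**Proposition 1.** *Fix $p$, $\nu>0$, $\tau$ and $\boldsymbol\eta\ne\mathbf0$. If $\hat{\boldsymbol d}_n$ are unit vectors with $\hat B_n(\hat{\boldsymbol d}_n)\ge\sup_{\|\boldsymbol d\|=1}\hat B_n(\boldsymbol d)-1/n$, then $\hat{\boldsymbol d}_n\to\boldsymbol\eta/\|\boldsymbol\eta\|$ almost surely.*

**Proof of Proposition 1.** Half-spaces form a Vapnik–Chervonenkis class. Hence the empirical distribution functions of the projections converge almost surely, uniformly in $\boldsymbol d$ and in their argument [17]. By (3), the population quantiles are jointly continuous in the direction and the level, so the three empirical quantiles converge uniformly on the sphere. The population denominator in (4) is bounded away from zero there. Thus $\hat B_n$ converges uniformly to a continuous function whose only maximizer is $\boldsymbol\eta/\|\boldsymbol\eta\|$, and compactness completes the proof. □

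## 4. Application to Other Scale Mixtures

The ST belongs to the class of vectors $\boldsymbol X=\boldsymbol\xi+S\boldsymbol Z$, where $\boldsymbol Z$ is SN with null location, scale matrix $\boldsymbol\Omega$ and shape vector $\boldsymbol\eta$, and $S>0$ is independent of $\boldsymbol Z$ [18]. One might hope to deduce Theorem 1 from the SN case by a general mixing argument. The next result rules this out.

**Proposition 2.** *Let $\boldsymbol X=\boldsymbol\xi+S\boldsymbol Z$ as above, with $p\ge2$, and let $\boldsymbol d\ne\mathbf0$ satisfy $\boldsymbol d^\top\boldsymbol{\Omega\eta}=0$.*

*(a) Suppose that $S$ is non-degenerate and $ES^j<\infty$ for all integers $j\ge-1$. Then $\boldsymbol d^\top\boldsymbol X\le_c\boldsymbol\eta^\top\boldsymbol X$ fails for all sufficiently small $\delta_*>0$.*

*(b) If $S$ is uniform on $\{1,2\}$, then $\boldsymbol\eta^\top\boldsymbol X$ has strictly smaller classical kurtosis than $\boldsymbol d^\top\boldsymbol X$ for all sufficiently small $\delta_*>0$.*

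**Proof of Proposition 2.** See Appendix A.3. □

Part (a) covers the contaminated SN and the skew-Laplace models. Among mixtures with $ES^{-1}<\infty$, the skewness ordering can hold for all shape vectors only if the model is SN or has an infinite moment.

## 5. Concluding Remarks

Under the ST model, the optimality of the shape vector is not tied to the third and fourth moments. For all $\nu>0$ it maximizes every index that preserves the convex transform order. For $\nu>3$ it also maximizes every finite kurtosis index generated by $\mathcal K$. In each case the whole ranking of directions is determined by the single quantity (1).

We have not treated kurtosis for $\tau\ne0$, absolute moments of order below three, or the efficiency of the estimator in Proposition 1. It would also be interesting to characterize the heavy-tailed mixing laws for which the skewness ordering holds.

## Appendix A

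Throughout, $\lambda(x)=\sqrt{1+x^2}$ and
$$g_1(t)=(1+t^2)^{-(\nu+2)/2},\qquad G(t)=\int_t^\infty g_1(w)\,dw,$$
$$m(t)=\frac{1}{G(t)}\int_t^\infty wg_1(w)\,dw=\frac{(1+t^2)^{-\nu/2}}{\nu G(t)}.$$

### Appendix A.1. Proof of Theorem 1 for Skewness Maximization

We show that the velocity of the quantiles of $Y_\theta$ is a convex function of their position. Comparing a parametric family through $\partial_\theta F_\theta/f_\theta$ is a device of Saunders and Moran [19]. The first inequality below is a Student analogue of Sampford's convexity theorem for the normal hazard rate [20].

**Lemma A1.** *For all $\nu>0$ and $t\in\mathbb R$, $m''(t)>0$ and $m(t)-tm'(t)>0$.*

**Proof.** Put $L=(\nu+1)/\nu$. Since $G(t)\sim t^{-\nu-1}/(\nu+1)$, we have $m(t)/t\to L$ as $t\to\infty$. Differentiation gives
$$m'=\frac{g_1\,(m-t)}{G}=\frac{\nu m(m-t)}{1+t^2}>0.\tag{A1}$$

We first show that $m'<L$. Fix $t$, put $\beta=g_1(t)/\{(\nu+1)G(t)\}$, and let
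$$\tilde g(w)=g_1(t)\{1+\beta(w-t)\}^{-(\nu+2)},\qquad w\ge t.$$
Both $g_1$ and $\tilde g$ have integral $G(t)$ over $(t,\infty)$. The function $g_1^{-1/(\nu+2)}-\tilde g^{-1/(\nu+2)}$ is strictly convex and vanishes at $t$. Hence $g_1-\tilde g$ changes sign exactly once on $(t,\infty)$, from positive to negative. It follows that
$$G(t)\{m(t)-t\}=\int_t^\infty(w-t)g_1\,dw<\int_t^\infty(w-t)\tilde g\,dw=\frac{L\,G(t)^2}{g_1(t)}.$$
By (A1), this says $m'(t)<L$.

Differentiating $(1+t^2)m'=\nu(m^2-tm)$ twice yields
$$(1+t^2)m'''=\{2\nu m-(\nu+4)t\}\,m''-2\nu m'(L-m').$$
This is a first-order linear equation for $m''$ with a strictly negative forcing term. If $m''(t_0)\le0$, an integrating factor shows that $m''<0$ on $(t_0,\infty)$. Then $m'\le m'(t_0)<L$ on that half-line, which contradicts $m(t)/t\to L$. Hence $m''>0$.

For $t\le0$, the inequality $m-tm'>0$ follows from $m>0$ and $m'>0$. For $t>0$,
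$$-\frac{d}{dt}\,\frac{(1+t^2)^{-\nu/2}}{t}=(\nu+1+t^{-2})g_1(t)>(\nu+1)g_1(t).$$
Integration over $(t,\infty)$ gives $m(t)>Lt>tm'(t)$. □

Write $s=\sin\theta$, $c=\cos\theta$ and $P_k=P(U>k)$. By (2),
$$F_\theta(x)=\frac1{P_k}\int_k^\infty\int_{-\infty}^{(x-su)/c}g(u,v)\,dv\,du.$$
We may differentiate under the outer integral, because the resulting integrands are $O((1+|u|)^{-\nu-1})$ locally uniformly in $(\theta,x)$. Substitute $y=(u-sx)/c$, which gives $u^2+(x-su)^2/c^2=x^2+y^2$. With $\ell(x)=(k-sx)/c$ we obtain
$$f_\theta(x)=\frac1{P_k}\int_{\ell(x)}^\infty g(x,y)\,dy,\qquad
\partial_\theta F_\theta(x)=-\frac1{P_k}\int_{\ell(x)}^\infty y\,g(x,y)\,dy.$$
Both functions are smooth and $f_\theta>0$, so $Q_\theta(u)$ is smooth in $(\theta,u)$. Rescaling $y$ by $\lambda(x)$ gives
$$\partial_\theta Q_\theta(u)=\zeta_\theta(Q_\theta(u)),\qquad
\zeta_\theta(x)=-\frac{\partial_\theta F_\theta(x)}{f_\theta(x)}=\lambda(x)\,m\!\left(\frac{\ell(x)}{\lambda(x)}\right).\tag{A2}$$

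Put $w=\ell/\lambda$. Since $\ell$ is affine, $\lambda''w+2\lambda'w'+\lambda w''=0$. Therefore
$$\zeta_\theta''=\lambda''\{m(w)-wm'(w)\}+\lambda\,(w')^2\,m''(w)>0$$
by Lemma A1 and $\lambda''>0$.

Differentiating (A2) in $u$ gives $\partial_\theta\log Q_\theta'(u)=\zeta_\theta'(Q_\theta(u))$. For $\theta_1<\theta_2$, it follows that
$$\log\frac{Q_{\theta_2}'(u)}{Q_{\theta_1}'(u)}=\int_{\theta_1}^{\theta_2}\zeta_\theta'(Q_\theta(u))\,d\theta$$
is strictly increasing in $u$. At $u=F_{\theta_1}(x)$, the ratio on the left is the derivative of $Q_{\theta_2}\circ F_{\theta_1}$ at $x$. Hence $Y_{\theta_1}<_cY_{\theta_2}$, and (3) proves part (i). □

### Appendix A.2. Proof of Theorem 1 for Kurtosis Maximization

Now $\tau=0$ and $\nu>3$. The proof differentiates along a rotation of two uncorrelated variables and compares two terms of the zero-bias type of Goldstein and Reinert [21]. Since the variables are dependent, the comparison is first made conditionally (Lemma A2) and then averaged (using Lemma A3).

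**Notation.** Let $T=|U|$, so that $Y_\theta\overset d=T\sin\theta+V\cos\theta$. Put
$$b=b_\nu=ET=\frac{\Gamma((\nu-1)/2)}{\sqrt\pi\,\Gamma(\nu/2)},\qquad a=ET^2=EV^2=\frac1{\nu-2},\qquad\sigma^2=a-b^2.$$
The form of $g$ shows that $T=\lambda(V)R$, where $R$ is independent of $V$ and has density $f=Cg_1$ on $(0,\infty)$. Define
$$h(t)=\int_t^\infty wf(w)\,dw=\frac{(1+t^2)f(t)}{\nu},\qquad \rho(\varepsilon)=\frac{E(R-\varepsilon)^2}{ER^2}.$$
Direct integration gives
$$ER=\frac C\nu=b_{\nu+1}=\frac{2}{\pi(\nu-1)b},\qquad ER^2=\int_0^\infty h=\frac1{\nu-1},\qquad ER^3=\frac{2\,ER}{\nu-2}.\tag{A3}$$

We use Watson's inequality [22] in the form
$$(\nu-\tfrac32)\,b_\nu^2<\frac2\pi.\tag{A4}$$
Indeed, the left side tends to $2/\pi$ as $\nu\to\infty$, and replacing $\nu$ by $\nu+2$ multiplies it by $1+1/\{\nu^2(2\nu-3)\}>1$.

By (A3) and (A4),
$$\rho(b)=1-\frac4\pi+(\nu-1)b^2<1-(\nu-2)b^2=\frac{\sigma^2}{a}<1=\rho(0).\tag{A5}$$
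Since $\rho$ is convex, $\rho<1$ on $(0,b]$.

**Lemma A2.** *If $0<\varepsilon\le b$ and $\chi$ is even and convex with at most linear growth, then*
$$E\left[|R-\varepsilon|\int_0^{|R-\varepsilon|}\chi(x)\,dx\right]\ \ge\ \rho(\varepsilon)\int_0^\infty\chi(t-\varepsilon)h(t)\,dt.$$

**Proof.** Write $\rho=\rho(\varepsilon)$. The left side minus the right side equals $\int_0^\infty\chi q$, where
$$q(x)=E\big[|R-\varepsilon|\,\mathbf 1_{\{|R-\varepsilon|>x\}}\big]-\rho\,\big\{h(\varepsilon+x)+h(\varepsilon-x)\mathbf 1_{\{x<\varepsilon\}}\big\}.$$
The definition of $\rho$ gives $\int_0^\infty q=0$.

*Step 1: the signs of $q$.* For $0<x<\varepsilon$, write $f_\pm=f(\varepsilon\pm x)$. Since $f$ is decreasing,
$$q'(x)=-(1-\rho)\,x\,(f_++f_-)-\rho\,\varepsilon\,(f_--f_+)<0.$$
For $x>\varepsilon$,
$$q(x)=h(\varepsilon+x)\left\{1-\rho-\frac{\varepsilon}{m(\varepsilon+x)}\right\},$$
and the expression in braces increases to $1-\rho>0$. Together with $\int q=0$, these facts give points $0\le x_1<x_2$ such that, almost everywhere, $q\le0$ on $(x_1,x_2)$ and $q\ge0$ elsewhere.

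We apply the cut argument of Karlin and Novikoff [23]. Let $l$ be the affine function that agrees with $\chi$ at $x_1$ and $x_2$. Its slope $l'$ is non-negative, and $(\chi-l)q\ge0$ by convexity. Hence
$$\int_0^\infty\chi q\ \ge\ l'\int_0^\infty xq(x)\,dx,$$
and it remains to prove that the last integral is positive.

*Step 2: a formula for this integral.* By Fubini's theorem,
$$2\int_0^\infty xq\,dx=E|R-\varepsilon|^3-\rho\,E\big[R\{(R-\varepsilon)|R-\varepsilon|+\varepsilon^2\}\big].$$
Rescale by putting
$$N=\sqrt{\nu-1}\,R,\qquad t=\sqrt{\nu-1}\,\varepsilon,\qquad \mu=EN,\qquad u=\mu t.$$
Then $EN^2=1$, $EN^3=2\mu(\nu-1)/(\nu-2)$ and $1-\rho=t(2\mu-t)$. Thus $2(\nu-1)^{3/2}\int xq=t\Delta$, where
$$\Delta=(2\mu-t)\,E|N-t|^3-\rho\,\big\{E[(N-t)|N-t|]+u\big\}.$$
With $A_j=E(t-N)_+^j$, we have
$$E|N-t|^3=EN^3-3t+3\mu t^2-t^3+2A_3,\qquad E[(N-t)|N-t|]=\rho-2A_2.$$
Expanding,
$$\Delta=(4\mu^2-2u)\frac{\nu-1}{\nu-2}-1-3u+4u^2+t^2(1-2u)+2(2\mu-t)A_3+2\rho A_2.\tag{A6}$$

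*Step 3: positivity.* From (A3), and from (A4) applied at $\nu$ and at $\nu+1$,
$$0<u\le\frac2\pi,\qquad \frac2\pi\cdot\frac{\nu-3/2}{\nu-1}<\mu^2<\frac2\pi.$$
Therefore
$$(4\mu^2-2u)\frac{\nu-1}{\nu-2}>\frac8\pi-2u+\frac{4/\pi-2u}{\nu-2}\ge\frac8\pi-2u.\tag{A7}$$

Let $P_t=P(N\le t)$. The density of $N$ is decreasing, so Chebyshev's integral inequality gives $A_j\ge P_t\,t^j/(j+1)$. Also $\rho\ge1-\mu^2>1/3$. Hence
$$2(2\mu-t)A_3+2\rho A_2\ \ge\ P_t\,t^2\left(\frac{1-\rho}2+\frac{2\rho}3\right)\ \ge\ \frac59P_t\,t^2.\tag{A8}$$

To bound $P_t$, use $g_1(w)\ge1-(\nu+2)w^2/2$, the identity $C\varepsilon=\nu u/(\nu-1)$, and the bound $\varepsilon^2<4/\{3(2\nu-3)\}$ that follows from (A4). These give
$$P_t\ \ge\ C\varepsilon\left(1-\frac{(\nu+2)\varepsilon^2}6\right)\ \ge\ u\,\frac{\nu(16\nu-31)}{9(\nu-1)(2\nu-3)}\ \ge\ \frac89\,u.\tag{A9}$$
The last inequality is equivalent to $9\nu\ge24$.

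Inserting (A7)–(A9) into (A6) yields
$$\Delta>4\left(u-\frac58\right)^2-\left(\frac{41}{16}-\frac8\pi\right)+t^2\left(1-\frac{122}{81}u\right).$$
Here $41/16-8/\pi<1/60$. Moreover, $1-122u/81>0.04$ because $u<0.637$, and $t^2=u^2/\mu^2>1.5u^2$. Consequently
$$\Delta>4\left(u-\tfrac58\right)^2+0.06\,u^2-\tfrac1{60}.$$
If $u\le0.55$, the first term is at least $0.0225$. If $u\ge0.55$, the second exceeds $0.018$. In both cases $\Delta>0$. □

**Lemma A3.** *If $\chi$ is even and convex with at most linear growth, then $y\mapsto\int_0^\infty\chi(yt-b)h(t)\,dt$ is non-decreasing on $[1,\infty)$.*

**Proof.** Such a $\chi$ is a constant plus a positive mixture of the functions $(|x|-z)_+$ with $z\ge0$, so it suffices to treat these. Note that $\int_x^\infty th(t)\,dt$ is a positive multiple of $J(x)=(1+x^2)^{-(\nu-2)/2}$. The derivative in $y$ is therefore a positive multiple of
$$J\!\left(\frac{b+z}y\right)+J\!\left(\frac{(b-z)_+}y\right)-1.$$
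This is positive if $z\ge b$. For $z<b$, use that $J$ is a convex decreasing function of $x^2$. By (A4), the sum of the first two terms is at least
$$2(1+2b^2)^{-(\nu-2)/2}\ \ge\ 2e^{-(\nu-2)b^2}\ >\ 2e^{-2/\pi}\ >\ 1.\qquad\square$$

**Completion of the proof.** Since $Y_{-\theta}\overset d=-Y_\theta$, it suffices to take $0\le\theta<\pi/2$. The variables $T$ and $V$ are uncorrelated, so $Y_\theta^*$ has the law of
$$Z_\omega=c_1(T-b)+c_2V,\qquad c_1=\frac{\sin\omega}{\sigma},\quad c_2=\frac{\cos\omega}{\sqrt a},\quad\tan\omega=\frac{\sigma}{\sqrt a}\tan\theta.$$
The angle $\omega\in[0,\pi/2)$ is a strictly increasing function of $\theta$.

Fix $z\ge0$, and put $\varphi(x)=(|x|-z)_+^3$ and $\psi(x)=\varphi''(x)=6(|x|-z)_+$. Third moments are finite, so $E\varphi(Z_\omega)$ is continuously differentiable, with
$$\frac{d}{d\omega}E\varphi(Z_\omega)=\frac{\cos\omega}{\sigma}E[(T-b)\varphi'(Z_\omega)]-\frac{\sin\omega}{\sqrt a}E[V\varphi'(Z_\omega)].\tag{A10}$$
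Fix $0<\omega<\pi/2$ and define
$$\Psi(x,y)=\tfrac12\{\psi(c_1x+c_2y)+\psi(c_1x-c_2y)\},\qquad H(y)=\int_0^\infty\Psi(\lambda(y)t-b,\,y)\,h(t)\,dt.$$
The function $\Psi$ is even and convex in each variable, hence non-decreasing in $|x|$ and in $|y|$. Together with Lemma A3, this shows that the even function $H$ is non-decreasing in $|y|$. It has at most linear growth. It also tends to infinity with $|y|$, because $\Psi(x,y)\ge\psi(c_2y)$.

Consider the first expectation in (A10), and write $\lambda=\lambda(V)$. Given $T$, the variable $V$ is symmetric, and $\varphi'$ is odd. Hence
$$E[(T-b)\varphi'(Z_\omega)]=c_1E\left[|T-b|\int_0^{|T-b|}\Psi(x,V)\,dx\right].$$
Condition on $V$, and apply Lemma A2 with $\varepsilon=b/\lambda$ and $\chi(x)=\Psi(\lambda x,V)$. This gives
$$E[(T-b)\varphi'(Z_\omega)]\ \ge\ c_1E\big[\lambda^2\rho(b/\lambda)H(V)\big].$$

For the second expectation, integrate by parts in $v$, using $\nu v\,g(t,v)=-\partial_v\{(1+t^2+v^2)g(t,v)\}$. The boundary terms vanish because $\nu>2$. Since $1+T^2+V^2=\lambda^2(1+R^2)$, we obtain
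$$E[V\varphi'(Z_\omega)]=\frac{c_2}\nu E\big[\lambda^2(1+R^2)\Psi(\lambda R-b,V)\big]=c_2E[\lambda^2H(V)].$$

Substitution in (A10) gives
$$\frac{d}{d\omega}E\varphi(Z_\omega)\ \ge\ \sin\omega\cos\omega\;E[M(V)H(V)],\qquad
M(y)=\lambda(y)^2\left\{\frac{\rho(b/\lambda(y))}{\sigma^2}-\frac1a\right\}.$$
We have $EM(V)=0$, because $ER^2\,E[\lambda^2\rho(b/\lambda)]=E(T-b)^2=\sigma^2$ and $ER^2\,E\lambda^2=ET^2=a$.

By (A5), the convex quadratic $\rho-\sigma^2/a$ changes sign exactly once on $(0,b)$, from positive to negative. Hence there is $y_0>0$ such that $M(y)<0$ for $|y|<y_0$ and $M(y)>0$ for $|y|>y_0$. It follows that
$$E[M(V)H(V)]=E\big[M(V)\{H(V)-H(y_0)\}\big]>0,$$
since the integrand is non-negative everywhere and positive for large $|V|$.

Thus $K_z(Y_\theta)$ is strictly increasing on $[0,\pi/2)$ for every $z\ge0$, and (3) proves part (ii). □

### Appendix A.3. Proof of Proposition 2

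Let $N_0,N_1$ be standard normal, with $S,N_0,N_1$ independent. Denote the standard normal density and distribution function by $\phi$ and $\Phi$. Up to location and scale, the projections of $\boldsymbol X$ have the laws of
$$Y_\theta=S(|N_0|\sin\theta+N_1\cos\theta),$$
with $\theta=0$ for $\boldsymbol d$ and $\sin\theta=\delta_*$ for $\boldsymbol\eta$ [13]. We keep the notation $F_\theta,f_\theta,Q_\theta$ for this family.

(a) Conditioning on $S$ and differentiating as in Appendix A.1 gives
$$f_\theta(x)=2E\big[S^{-1}\phi(x/S)\Phi(x\tan\theta/S)\big],\qquad \partial_\theta F_\theta(x)=-2E\big[\phi(x/S)\phi(x\tan\theta/S)\big].$$
Both are continuous, since $ES^{-1}<\infty$. By the implicit function theorem,
$$Q_\theta(F_0(x))=x+\theta\,\zeta(x)+o(\theta),\qquad \zeta(x)=\sqrt{2/\pi}\;E[S\mid SN_1=x].$$

Suppose that $Y_0\le_cY_\theta$ along a sequence $\theta\downarrow0$. Then $\zeta$ is a pointwise limit of convex functions, so it is convex. It is also even and positive. It is not constant: otherwise $E[S(SN_1)^2]=ES\cdot E(SN_1)^2$, that is, $ES^3=ES\cdot ES^2$, which forces $S$ to be degenerate.

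Hence $\zeta(x)\ge c|x|$ on $\mathbb R$ for some $c>0$. By Jensen's inequality, for every integer $j\ge1$,
$$(2/\pi)^{j/2}ES^j\ \ge\ E\,\zeta(SN_1)^j\ \ge\ c^j\,ES^j\,E|N_1|^j.$$
This is impossible, because $(E|N_1|^j)^{1/j}\to\infty$.

(b) Put $m_j=ES^j$ and $\delta=\sin\theta$. The first four moments of $Y_\theta$ are
$$\sqrt{2/\pi}\,m_1\delta,\qquad m_2,\qquad \sqrt{2/\pi}\,m_3(3\delta-\delta^3),\qquad 3m_4.$$
Therefore, in agreement with the derivative computed in Appendix A.2 of [6],
$$E(Y_\theta^*)^4=\frac{3m_4}{m_2^2}+\frac{12m_1}{\pi m_2^3}\big(m_1m_4+m_1m_2^2-2m_2m_3\big)\delta^2+O(\delta^4).$$
For $S$ uniform on $\{1,2\}$, the expression in parentheses equals $-3/8$. □
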